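\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper, total={6in, 9in}]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Assumption}{Assumption}

\title{A Short Proof of the Ordering Bound for Non-Replacement SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When SGD runs without replacement, the user can choose the order of the examples. Xu and Mirzasoleiman (2023) gave a bound on the distance to the optimum after one epoch which favors visiting large gradients first. We give a short proof of this bound, including its negative third-order term. The proof has no induction over positions and uses only convexity along the iterates. Strong convexity enters once per function, through a single uphill gradient step. The same argument covers convex functions and constant step sizes. We also show that the error constant in the bound must be twice the value assigned to it in the original appendix.
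\end{abstract}

\section{Introduction}

We study the finite sum and the incremental update
\begin{equation}
F(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\leftarrow x-\alpha\nabla f_i(x),
\end{equation}
where each $f_i:\mathbb{R}^d\to\mathbb{R}$ is convex and differentiable. An epoch visits every $f_i$ once. If the step size falls during the epoch, the ordering decides which examples receive the long steps.

Theorem 1 of Xu and Mirzasoleiman (2023) bounds the squared distance to the optimum after one epoch for strongly convex $f_i$, and singles out the ordering by decreasing initial gradient norm. Their Theorems 2--4 are the variants for constant steps and for convex functions. Their argument, the only one we know of, is an induction over positions that compares upper and lower bounds for the remaining functions. It carries strong convexity terms through the whole epoch. In doing so it replaces the squared norm of a sum of steps by the sum of their squared norms, which is not a lower bound when the steps cancel.

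Neither device is needed. Our proof rests on two observations:
\begin{itemize}
\item After the classical estimate for one epoch, each pair of examples leaves one cross term, and sorting lets us charge it to the earlier example.
\item \textbf{The third-order term comes from slack in the gradient bound.} The gradient of a strongly convex function grows when we step uphill, so its norm at an iterate lies a definite amount below the bound.
\end{itemize}
We obtain all four inequalities with their stated coefficients and with no smallness condition on the step size or the initial distance. The original theorem statements leave the error constant $\epsilon_k$ unspecified, and they do not say how to label the functions when one bound serves several orderings. We fix both in Section~\ref{sec:order} and justify the choices by examples in Section~\ref{sec:examples}.

\section{Related Works}

Nedi\'c and Bertsekas (2001, Lemma 2.1) proved the basic one-epoch inequality for incremental subgradient methods. Step 1 of our proof is their computation with varying step sizes, and it also underlies the argument of Xu and Mirzasoleiman (2023). Pairing large gradients with long steps is the idea of the latter paper. It is an instance of the rearrangement inequality (Hardy, Littlewood and P\'olya, 1952, Chapter X). Other effects of the ordering, such as those of blocks and reversal, are studied by Nguyen, Phan and Kalagnanam (2026).

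Our uphill estimate is a standard property of the proximal point method, read backwards: a proximal step of size $t$ on an $m$-strongly convex function divides the gradient norm by at least $1+tm$. See Rockafellar (1976) for the method and Wibisono (2025, Appendix C) for a review of the gradient norm estimate. Nguyen et al.\ (2018) pointed out that strong convexity is incompatible with a gradient bound on the whole space.

What we add is the use of the uphill estimate to produce the third-order term. The proof does not depend on any cited result.

\section{Optimal Ordering}\label{sec:order}

Let $x^*$ minimize $F$. Epoch $k$ starts at $x_k$, ends at $x_{k+1}$, and uses a fixed schedule of steps $s_1,\dots,s_n$ with
\[
\alpha_k\ge s_1\ge\dots\ge s_n\ge\alpha_{k+1}>0 .
\]
Given an ordering, let $y_i$ be the iterate at which $f_i$ is visited and $\alpha_{i,k}$ the step it receives. Put
\[
r=\|x_k-x^*\|,\quad M_i=\nabla f_i(x_k),\quad M_i'=\nabla f_i(y_i),\quad G_i=\max(\|M_i\|,\|M_i'\|),
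\]
and
\begin{equation}\label{eq:eps}
\epsilon_k=2\max_i\Big|\,r\|M_i\|-\big(f_i(x_k)-f_i(x^*)\big)\Big| .
\end{equation}
This number does not depend on the ordering, and it tends to zero as $x_k\to x^*$. The appendix of Xu and Mirzasoleiman takes the same maximum without the factor 2. With that value the inequalities are false, and no factor below 2 suffices (Section~\ref{ex:eps}).

\begin{Assumption}\label{as:bound}
For each $i$ and each iterate $y$ of the epoch, including $x_k$,
\[
\|\nabla f_i(x)\|\le C_i\qquad\text{whenever}\quad \|x-y\|\le\alpha_{k+1}\|\nabla f_i(y)\| .
\]
When orderings are compared, the same constants $C_i$ serve for all of them.
\end{Assumption}

Xu and Mirzasoleiman assume $\|\nabla f_i(x)\|\le C_i$ for all $x$, which implies Assumption~\ref{as:bound}. We ask for the bound only within one step of the iterates, so that the strongly convex case is not vacuous. Such constants always exist, because the gradients are continuous.

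\subsection{Strongly Convex Functions}

Suppose that $f_i$ is $m_i$-strongly convex, that is, $f_i-\frac{m_i}{2}\|\cdot\|^2$ is convex. Monotonicity of the gradient of this convex function reads
\begin{equation}\label{eq:mono}
\langle\nabla f_i(z)-\nabla f_i(y),\,z-y\rangle\ge m_i\|z-y\|^2 .
\end{equation}

\begin{Theorem}[Strongly convex, decreasing steps]\label{thm:1}
Under Assumption~\ref{as:bound}, the inequality
\begin{equation}\label{eq:main}
\begin{aligned}
\|x_{k+1}-x^*\|^2\le{}& r^2-2r\sum_{i=1}^n\alpha_{i,k}\|M_i\|
+\alpha_k^2\Big(2\sum_{i=1}^{n-1}(n-i)C_i^2+\sum_{i=1}^nC_i^2\Big)\\
&-\alpha_k^2\alpha_{k+1}\sum_{i=1}^{n-1}(n-i)\,m_iG_i^2+n\alpha_k\epsilon_k
\end{aligned}
\end{equation}
holds in each of the following cases:
\begin{itemize}
\item[(a)] the functions are visited in the order $1,\dots,n$, and $\|M_1\|\ge\dots\ge\|M_n\|$;
\item[(b)] the functions are labeled so that $C_1\ge\dots\ge C_n$, and are visited in any order.
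\end{itemize}
Among all orderings, \textbf{decreasing initial gradient norm} minimizes the part of the bound that is of first order in the step sizes.
\end{Theorem}

Case (a) and the last sentence are the main theorem of Xu and Mirzasoleiman, who likewise compare orderings through the first-order part. Case (b) supplies a valid bound for each competing ordering. It also permits a comparison in which no term is neglected. The bound in (b) stays valid if $G_i$ is lowered to $\|M_i\|$. Then only its first-order part depends on the ordering, so decreasing gradient norm minimizes that entire bound.

\begin{Theorem}[Strongly convex, constant step]\label{thm:2}
Under Assumption~\ref{as:bound}, let $\alpha_k=\alpha_{k+1}=\alpha$ and label the functions so that $C_1\ge\dots\ge C_n$. Then \textbf{every ordering} satisfies
\[
\begin{aligned}
\|x_{k+1}-x^*\|^2\le{}& r^2-2\alpha r\sum_{i=1}^n\|M_i\|
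+\alpha^2\Big(2\sum_{i=1}^{n-1}(n-i)C_i^2+\sum_{i=1}^nC_i^2\Big)\\
&-\alpha^3\sum_{i=1}^{n-1}(n-i)\,m_iG_i^2+n\alpha\epsilon_k .
\end{aligned}
\]
\end{Theorem}

Here the ordering enters only through the $M_i'$ in the third-order term. The proofs of both theorems are in Appendix~\ref{pf:12}.

\subsection{Convex Functions}

For functions that are only convex, the third-order term is absent.

\begin{Theorem}[Convex, decreasing steps]\label{thm:3}
Under Assumption~\ref{as:bound}, in each of the cases (a) and (b),
\begin{equation}\label{eq:convex}
\|x_{k+1}-x^*\|^2\le r^2-2r\sum_{i=1}^n\alpha_{i,k}\|M_i\|
+\alpha_k^2\Big(2\sum_{i=1}^{n-1}(n-i)C_i^2+\sum_{i=1}^nC_i^2\Big)+n\alpha_k\epsilon_k .
\end{equation}
With the labels of (b), \textbf{decreasing initial gradient norm} minimizes the right side over all orderings.
\end{Theorem}

\begin{Theorem}[Convex, constant step]\label{thm:4}
Under Assumption~\ref{as:bound}, with a constant step and the labels of (b), \textbf{every ordering} satisfies \eqref{eq:convex} with the same right side.
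\end{Theorem}

These are deduced in Appendix~\ref{pf:34}.

\section{Examples}\label{sec:examples}

Three examples explain the form of the statements. The proofs do not use them.

\subsection{The Error Constant}\label{ex:eps}

Let $u,v$ be orthonormal, $f_1(x)=\frac12\|x-v\|^2$ and $f_2(x)=\frac12\|x+v\|^2$, so that $x^*=0$. Start at $x_k=ru$ with $0<r<1$. Both initial gradients have norm $\rho=\sqrt{1+r^2}$, and the maximum in \eqref{eq:eps} is $\delta=r\rho-r^2/2$. Let $\alpha_k=\alpha$ and $\alpha_{k+1}=\alpha+O(\alpha^2)$ with $\alpha\to0$, and take $C_1=C_2=3$. With $c\delta$ in place of $\epsilon_k$, inequality \eqref{eq:main} reads
\[
r^2-4\alpha r^2\le r^2-4\alpha r\rho+2c\alpha\delta+O(\alpha^2).
\]
This forces $c\ge2(\rho-r)/(\rho-r/2)$, which tends to 2 as $r\to0$. The same holds for \eqref{eq:convex}, even with globally bounded gradients: replace $\frac12\|z\|^2$ by $3\|z\|-\frac92$ where $\|z\|>3$.

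\subsection{The Labels}

On $\mathbb{R}$ let $f_1(x)=\sqrt{x^2+\eta^2}$ and $f_2=2f_1$, with $C_1=1$ and $C_2=2$. Start at $x_k=1$, use a constant step $\alpha\in(0,1)$, and visit $f_1$ first. As $\eta\to0$, the left side of \eqref{eq:convex} tends to $1-6\alpha+9\alpha^2$ and the right side to $1-6\alpha+7\alpha^2$. Hence, for unsorted orderings, the labels cannot in general follow the order of visits. If the $C_i$ are all equal, case (b) allows any labels.

\subsection{The Bound and the Distance}

On $\mathbb{R}$ let $f_1(x)=\frac12(x-2)^2$ and $f_2(x)=f_3(x)=\frac12(x+1)^2$, so that $x^*=0$. Start at $x_k=r\in(0,\frac12)$ with the schedule $(3t,2t,t)$. Decreasing gradient norm gives $x_{k+1}=r+(3-6r)t+O(t^2)$. Increasing gradient norm gives $x_{k+1}=r-(3+6r)t+O(t^2)$, which is closer to $x^*$ for small $t$. So the theorems, like the original ones, rank upper bounds, and they cannot be strengthened to rank the actual distances.

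\section{Conclusion}

The bounds of Xu and Mirzasoleiman follow from the classical one-epoch estimate, one inequality per pair of examples, and one uphill step per function. The proof shows that the third-order term only recovers slack in the constants $C_i$. A guarantee that sorting reduces the actual distance would need further hypotheses.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}}
\item Hardy, G. H., J. E. Littlewood and G. P\'olya (1952). \emph{Inequalities}. 2nd ed. Cambridge University Press.
\item Nedi\'c, A. and D. P. Bertsekas (2001). Incremental subgradient methods for nondifferentiable optimization. \emph{SIAM Journal on Optimization} 12(1), 109--138.
\item Nguyen, L. M., P. H. Nguyen, M. van Dijk, P. Richt\'arik, K. Scheinberg and M. Tak\'a\v{c} (2018). SGD and Hogwild! convergence without the bounded gradients assumption. \emph{ICML}. arXiv:1802.03801.
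\item Nguyen, L. M., D. T. Phan and J. Kalagnanam (2026). Learning to shuffle: block reshuffling and reversal schemes for stochastic optimization. arXiv:2604.00260.
\item Rockafellar, R. T. (1976). Monotone operators and the proximal point algorithm. \emph{SIAM Journal on Control and Optimization} 14(5), 877--898.
\item Wibisono, A. (2025). Mixing time of the proximal sampler in relative Fisher information via strong data processing inequality. arXiv:2502.05623.
\item Xu, Y. and B. Mirzasoleiman (2023). Ordering for non-replacement SGD. arXiv:2306.15848.
\end{list}

\section{Appendix}

\subsection{Proof of Theorems 1 and 2}\label{pf:12}

\begin{proof}
Write $j\prec i$ if $f_j$ is visited before $f_i$, so that $y_i=x_k-\sum_{j\prec i}\alpha_{j,k}M_j'$. Assumption~\ref{as:bound} gives $G_i\le C_i$.

\medskip\noindent\emph{Step 1: one epoch.} By convexity at $y_i$, convexity at $x_k$, and \eqref{eq:eps},
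\[
\begin{aligned}
\langle M_i',y_i-x^*\rangle\ge f_i(y_i)-f_i(x^*)
&\ge f_i(x_k)-f_i(x^*)+\langle M_i,y_i-x_k\rangle\\
&\ge r\|M_i\|-\frac{\epsilon_k}{2}-\alpha_k\sum_{j\prec i}\|M_i\|G_j .
\end{aligned}
\]
The visit to $f_i$ changes the squared distance to $x^*$ by $-2\alpha_{i,k}\langle M_i',y_i-x^*\rangle+\alpha_{i,k}^2\|M_i'\|^2$. Summing over $i$ gives
\begin{equation}\label{eq:epoch}
\|x_{k+1}-x^*\|^2\le r^2-2r\sum_i\alpha_{i,k}\|M_i\|+n\alpha_k\epsilon_k
+\alpha_k^2\Big(\sum_iC_i^2+\sum_i\sum_{j\prec i}2\|M_i\|G_j\Big).
\end{equation}

\noindent\emph{Step 2: pairs.} Each pair of labels $p<q$ contributes one term to the double sum. In case (a) the term is $2\|M_q\|G_p$, and $\|M_q\|\le\|M_p\|\le C_p$. In case (b) it is at most $2G_qG_p$, and $G_q\le C_q\le C_p$. In both cases the double sum is therefore at most $\sum_{p=1}^{n-1}(n-p)\,2C_pG_p$.

\medskip\noindent\emph{Step 3: an uphill step.} Choose $y\in\{x_k,y_p\}$ so that $g=\nabla f_p(y)$ has norm $G_p$, and put $z=y+\frac12\alpha_{k+1}g$. Assumption~\ref{as:bound} and \eqref{eq:mono} give
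\[
C_pG_p\ge\langle\nabla f_p(z),g\rangle\ge G_p^2+\tfrac12\alpha_{k+1}m_pG_p^2 .
\]
Thus $\alpha_{k+1}m_pG_p^2\le2G_p(C_p-G_p)\le2C_p(C_p-G_p)$, that is,
\[
2C_pG_p\le2C_p^2-\alpha_{k+1}m_pG_p^2 .
\]
Together with Step 2, this turns \eqref{eq:epoch} into \eqref{eq:main}.

\medskip\noindent\emph{Step 4: the ordering.} The first-order part of \eqref{eq:main} depends on the ordering only through $-2r\sum_i\alpha_{i,k}\|M_i\|$. If positions $t$ and $t+1$ hold initial gradient norms $a<b$, exchanging the two functions raises this sum by $(s_t-s_{t+1})(b-a)\ge0$. Finitely many such exchanges sort any ordering, so the decreasing ordering maximizes $\sum_i\alpha_{i,k}\|M_i\|$. This proves Theorem~\ref{thm:1}.

\medskip\noindent Theorem~\ref{thm:2} is case (b) with all steps equal to $\alpha$.
\end{proof}

\subsection{Proof of Theorems 3 and 4}\label{pf:34}

\begin{proof}
Steps 1 and 2 use only convexity, and with $G_p\le C_p$ they give \eqref{eq:convex}. With the labels of (b), the right side depends on the ordering only through $\sum_i\alpha_{i,k}\|M_i\|$. By Step 4 the decreasing ordering maximizes this sum. For a constant step the sum is the same for all orderings.
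\end{proof}

\end{document}
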